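# Excitation Conditions and Uniform Convergence Rates for Nonparametric NARX Estimation Using Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic programming (QP) estimator of Roll, Enqvist and Ljung fits a linear term plus a Lipschitz term to $N$ samples from an NARX system with $n$ regressors. We study it under arbitrary feedback and martingale difference noise.

Suppose first that the Lipschitz bound is valid for every admissible linear term, as it is when the linear term is left out. For bounded regressors and noise with a bounded conditional moment of order above one, the estimate then converges uniformly on the set of accumulation points of the regressors, without any excitation condition. For sub-Gaussian noise and regressors that stay in and fill a compact convex set, the uniform error is $O(h_N)$, where $h_N=\max\{(\log N/N)^{1/(n+2)},N^{-1/(2n)}\}$. Neither result needs a margin in the Lipschitz bound.

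If the bound is valid for only some admissible linear term, the rate is $O(h_N^{2/(n+2)})$, and this is attained in the worst case for $n\ge3$. For $n\ge3$, bounded regressors and sub-Gaussian noise, the excitation threshold for consistency is then $N^{1-1/n}$ visits to each ball.

**Keywords:** System identification, NARX systems, Lipschitz regression, excitation, uniform convergence

## 1 Introduction

In a nonlinear autoregressive system with exogenous inputs (NARX system), each output is an unknown function of finitely many past inputs and outputs, plus noise. Building on Bertsimas et al. (1999), Roll et al. (2005) estimated this function as a linear term plus a Lipschitz term by solving a QP problem. Their Theorem 3.1 gives uniform convergence with probability one (w.p.1), without a rate. It assumes noise of finite variance and stationary regressors that stay in a compact set and visit each part of it with a positive limiting frequency.

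These assumptions are restrictive in closed loop, where a controller may make some operating regions increasingly rare. For linear least squares, weak excitation conditions were found by Lai and Wei (1982). Local averaging methods have been analyzed for arbitrary regressor processes (Kulkarni et al., 2002) and for ergodic NARX systems (Zhao et al., 2010). For nonparametric least squares on one trajectory, Ziemann et al. (2022) and Ziemann and Tu (2022) bound averaged errors under stability or mixing conditions.

The closest uniform bounds concern independent data and models without a linear term. Schmidt-Hieber and Zamolodtchikov (2024) obtained optimal local rates for $n=1$, and Peng (2026) obtained the sharp uniform rate

$$h_N=\max\{(\log N/N)^{1/(n+2)},\ N^{-1/(2n)}\}$$

for all $n$. Both results require a fixed margin between the true Lipschitz constant and the one used in the fit, and the first paper asks whether this margin is needed. Wang (2026) determined the mean-square rate without a margin. Converted to a uniform bound, it gives only $h_N^{2/(n+2)}$, up to logarithms.

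This paper allows arbitrary feedback and proves three results.

- Let the Lipschitz bound hold for every admissible linear term. For bounded regressors and noise with $p>1$ conditional moments, the estimate converges at every accumulation point of the regressors, however rarely it is approached. With a margin and $p>n$, the regressors may be unbounded (Theorem 3.1).
- Under the same Lipschitz condition, sub-Gaussian noise and regressors that stay in and fill a compact convex set, the rate $h_N$ holds without a margin (Theorem 4.1). This answers the question above for design densities bounded from below.
- If the bound holds for only some admissible linear term, excitation is needed and the rate can be slower. For sub-Gaussian noise and $n\ge3$, we find the exact excitation threshold and worst-case rate in the respective settings above (Theorem 4.2 and Section 5).

Several tools are borrowed. Truncating the estimate by a cone comes from Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026). The iteration over level sets is that of De Giorgi (1957), and the Fourier smoothing in Lemma 4.1 follows Bobkov and Ledoux (2021). Section 5 uses the observation of Peng (2026) and Wang (2026) that a saturated slope limits the gradient energy available for fitting noise.

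## 2 NARX Identification

Let the system be

$$y(t)=f_0(\varphi(t))+e(t),\qquad f_0(x)=\theta_0^Tx+r_0(x),\tag{1}$$

where $\varphi(t)\in\mathbb R^n$ contains past outputs and inputs, and $r_0$ has Lipschitz constant $L_0$ on $\mathbb R^n$ in the Euclidean norm $|\cdot|$. Throughout, there is a filtration $(\mathcal F_t)$ such that $\varphi(t)$ is $\mathcal F_{t-1}$-measurable, $e(t)$ is $\mathcal F_t$-measurable and $\mathrm E[e(t)\mid\mathcal F_{t-1}]=0$. The input may thus depend on the past in any way.

Given $L>0$ and the box $\Theta=\{\theta:|\theta_i|\le m_{\theta,i},\ i=1,\dots,n\}$, the estimator of Roll et al. (2005) solves

$$\begin{array}{ll}\underset{\theta\in\Theta,\ \rho}{\text{minimize}}&\frac1N\sum_{t=1}^N\big(y(t)-\theta^T\varphi(t)-\rho(t)\big)^2\\ \text{subject to}&\rho(t)-\rho(s)\le L|\varphi(t)-\varphi(s)|,\quad 1\le s,t\le N.\end{array}\tag{2}$$

Let $(\hat\theta,\hat\rho)$ be any solution, and let $\hat r$ be any $L$-Lipschitz function on $\mathbb R^n$ with $\hat r(\varphi(t))=\hat\rho(t)$. The estimate and its error are

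$$\hat f_N(x)=\hat\theta^Tx+\hat r(x),\qquad g=g_N=\hat f_N-f_0 .$$

Let $L_\theta$ be the Lipschitz constant of $r_\theta(x)=f_0(x)-\theta^Tx$. We distinguish two conditions.

- **(F)** $L_\theta\le L$ for some $\theta\in\Theta$, that is, $f_0$ is feasible.
- **(U)** $L_\theta\le L$ for all $\theta\in\Theta$. The *margin* is then $\kappa=L-\max_\Theta L_\theta\ge0$.

Condition (F) is the one used in the proof of Roll et al. (2005). It makes $g$ Lipschitz with constant $2L+2|m_\theta|$. The two conditions coincide when $m_\theta=0$, and (U) holds whenever $L\ge L_0+|\theta_0|+|m_\theta|$.

We write $B(x,h)$ for a closed ball and $\nu(A)=\nu_N(A)$ for the number of $t\le N$ with $\varphi(t)\in A$. Furthermore,

$$\langle g,v\rangle=\sum_{t\le N}g(\varphi(t))v(\varphi(t)),\qquad \langle e,v\rangle=\sum_{t\le N}e(t)v(\varphi(t)).$$

Dyadic cubes are half-open. The constant $C$ may change between occurrences but never depends on $N$.

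## 3 Consistency

We first record what optimality in (2) implies.

**Lemma 3.1**
*Let $b$ be $L$-Lipschitz, $\lambda\in\mathbb R$, $\eta>0$ and $v=\min\{(\hat r-b-\lambda)_+,\eta\}$. Then*

$$\langle g,v\rangle\le\langle e,v\rangle.\tag{3}$$

*Moreover, $\langle g,1\rangle=\langle e,1\rangle$, and under (F), $\langle g,g\rangle\le\langle e,g\rangle$.*

**Proof:** The feasible functions form a convex set, so $\langle e-g,\hat f_N-f\rangle\ge0$ for every feasible $f$. The function

$$\hat r-v=\max\{\hat r-\eta,\min\{\hat r,b+\lambda\}\}$$

is $L$-Lipschitz. We may therefore take $f=\hat f_N-v$, $f=\hat f_N\pm1$ and, under (F), $f=f_0$. □

The next lemma bounds the noise term in (3) using only the data near the support of $v$. Let $W(A)$ be the sum of $1+|\varphi(t)|$ over all $t\le N$ with $\varphi(t)\in A$, and put $q=2n+1$.

**Lemma 3.2**
*Let $\mathrm E[|e(t)|^p\mid\mathcal F_{t-1}]\le\sigma^p$ for all $t$ and some $p>1$. Assume that $p>n$ or that $\sup_t|\varphi(t)|<\infty$ w.p.1. Then there are $\alpha=\alpha(n,p)\in(0,1)$ and a finite random variable $Z$ such that, w.p.1,*

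$$|\langle e,v\rangle|\le Z\Lambda\big(sW(A)+s^{-q}W(A)^\alpha\big)$$

*for all $N$, all $s\in(0,1]$ and all $\Lambda$-Lipschitz $v$ with $|v|\le\Lambda$. Here $A$ is the closed $s$-neighborhood of $\{v\ne0\}$.*

**Proof:** Fix $c>n/p$ and $\alpha\in(\max\{1/p,1/2\},1)$. If $p>n$, choose them so that $c<1$ and $(\alpha-c)/(1-\alpha)>n$.

Consider a dyadic cube $P$ of side $2^{-j}$, $j\ge0$, and let $R_P=1+\operatorname{dist}(0,P)$. Let $S_m$ be the sum, over the first $m$ visits to $P$, of either $e(t)$ or $|e(t)|-\mathrm E[|e(t)|\mid\mathcal F_{t-1}]$. If there are fewer visits, the sum is over all of them. The visiting times are predictable, so $S_m$ is a martingale. The inequalities of Burkholder and Doob give

$$\mathrm E\max_{i\le m}|S_i|^p\le Cm^{\max\{1,p/2\}}.$$

Let $Z_P$ be the supremum of $|S_m|/m^\alpha$ over $m$ and both choices of summand. Summing over dyadic ranges of $m$ shows that $\mathrm EZ_P^p\le C$. Since $cp>n$,

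$$\mathrm E\sum_P\big(Z_P2^{-j(n+1)}R_P^{-c}\big)^p\le C\sum_{j\ge0}2^{jn-j(n+1)p}<\infty.$$

Hence, w.p.1, $Z_P\le Z_02^{j(n+1)}R_P^c$ for all $P$, with $Z_0$ finite.

Now use the cubes with diameter in $(s/2,s]$ that meet $\{v\neq0\}$. They lie in $A$, so $\sum_PR_P\nu(P)\le W(A)$. On each of them, $v$ is within $\Lambda s$ of a constant of modulus at most $\Lambda$. Thus

$$|\langle e,v\rangle|\le\Lambda\sum_P\big(\sigma s\,\nu(P)+2Z_P\nu(P)^\alpha\big).$$

By Hölder's inequality,

$$\sum_PR_P^c\nu(P)^\alpha\le W(A)^\alpha\Big(\sum_{P:\ \nu(P)>0}R_P^{-(\alpha-c)/(1-\alpha)}\Big)^{1-\alpha}.$$

The last sum is $O(s^{-n})$, either by the choice of $\alpha$ or because the regressors are bounded. □

Let $\Phi_\infty$ be the random set of points $x$ such that every ball around $x$ is visited infinitely often.

**Theorem 3.1**
*Consider the system (1) and the estimator (2). Suppose that*

1. *$\mathrm E[|e(t)|^p\mid\mathcal F_{t-1}]\le\sigma^p$ for all $t$ and some $p>1$,*
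2. *condition (U) holds,*
3. *either $\sup_t|\varphi(t)|<\infty$ w.p.1, or $\kappa>0$ and $p>n$.*

*Then, w.p.1, for every compact set $K$ and every $\varepsilon>0$ there is a finite $m$ such that, for all $N$ and all $x\in K$,*

$$\nu_N\big(B(x,\varepsilon/(4L))\big)\ge m\quad\Longrightarrow\quad|\hat f_N(x)-f_0(x)|\le\varepsilon.\tag{4}$$

*In particular, w.p.1, $\hat f_N\to f_0$ uniformly on every compact subset of $\Phi_\infty$.*

**Proof:** Fix a realization for which Lemma 3.2 holds. Suppose that $x_0\in K$ satisfies the premise of (4) and that $g(x_0)>\varepsilon$. The case $g(x_0)<-\varepsilon$ is symmetric.

The function $b(x)=r_{\hat\theta}(x)+\kappa|x-x_0|$ is $L$-Lipschitz. Hence

$$w(x)=\hat r(x)-b(x)=g(x)-\kappa|x-x_0|$$

is $2L$-Lipschitz. For $k\ge0$, define

$$\lambda_k=\tfrac\varepsilon4(1+2^{-k}),\qquad\eta_k=\tfrac12(\lambda_k-\lambda_{k+1})=\tfrac{\varepsilon}{16}2^{-k},\qquad a_k=W(\{w>\lambda_k\}).$$

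Since $w>\varepsilon/2$ on $B(x_0,\varepsilon/(4L))$, we have $a_0\ge m$.

Let $v=\min\{(w-\lambda_k+\eta_k)_+,\eta_k\}$. At each regressor $x$ with $v(x)>0$,

$$g(x)\ge\varepsilon/4+\kappa|x-x_0|\ge c_0(1+|x|).$$

By the third assumption, $c_0>0$ can be chosen independently of $k$, $N$ and $x_0$. The same is true of the constants below.

For $s<\min\{1,\eta_k/(2L)\}$, the $s$-neighborhood of $\{v>0\}$ lies in $\{w>\lambda_{k+1}\}$. Lemmas 3.1 and 3.2 therefore give

$$c_0\eta_ka_k\le Z'\big(s\,a_{k+1}+s^{-q}a_{k+1}^\alpha\big),\qquad Z'=Z\max\{\varepsilon,2L\}.$$

Put $\Gamma=2^{(q+1)/(1-\alpha)}$ and $s=\delta2^{-k}$. Take $\delta>0$ so small that $s$ is admissible and $Z's\le c_0\eta_k/(2\Gamma)$. One of the two terms on the right is at least half of the left side. Hence, for some $c_1>0$,

$$a_{k+1}\ge\Gamma a_k\qquad\text{or}\qquad a_{k+1}^\alpha\ge c_1\Gamma^{-(1-\alpha)k}a_k .$$

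Choose $m$ with $m^{1-\alpha}\ge\Gamma^\alpha/c_1$. In both cases, $a_k\ge\Gamma^km$ then implies $a_{k+1}\ge\Gamma^{k+1}m$. Thus $a_k\to\infty$, although $a_k\le W(\mathbb R^n)<\infty$. This contradiction proves (4).

If $K\subset\Phi_\infty$, cover $K$ by finitely many balls of radius $\varepsilon/(8L)$ centered in $K$. Each of them eventually contains $m$ regressors, and every ball in (4) contains one of them. □

*Remark 3.1.* The set $\Phi_\infty$ cannot be enlarged by changing the estimator. Let $m_\theta=0$ and $\kappa>0$, let the noise be independent Gaussian, and fix a causal input law. Suppose that $x\notin\Phi_\infty$ with positive probability. Then there are a ball $B$ around $x$ and a time $k$ such that the event $E=\{\varphi(t)\notin B\text{ for }t>k\}$ has positive probability. Choose an $L$-Lipschitz $f_1$ that equals $f_0$ outside $B$ but not at $x$. On $E$, the laws of the data under $f_0$ and $f_1$ are equivalent, since their likelihood ratio has only $k$ nontrivial factors. No estimator is therefore strongly consistent at $x$ for both systems.

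Under the weaker condition (F), the frequencies of the visits may still tend to zero.

**Theorem 3.2**
*Suppose that (F) and the first assumption of Theorem 3.1 hold, and that the regressors are bounded w.p.1. Then there is a $\delta=\delta(n,p)>0$ such that, w.p.1, $\langle g,g\rangle=O(N^{1-\delta})$. Moreover, w.p.1, $\hat f_N\to f_0$ uniformly on every compact $K$ such that $\nu_N(B)/N^{1-\delta}\to\infty$ for all balls $B$ centered in $K$.*

**Proof:** Lemmas 3.1 and 3.2 give $\langle g,1\rangle=\langle e,1\rangle=O(N)$. By Lipschitz continuity, the values of $g$ at the regressors are therefore bounded uniformly in $N$. Apply Lemma 3.2 to $g$ truncated at this bound, with $s=N^{-\delta}$ and $\delta=(1-\alpha)/(q+1)$. This gives $\langle g,g\rangle\le\langle e,g\rangle=O(N^{1-\delta})$.

With $\Lambda=2L+2|m_\theta|$, we also have

$$|g(x)|\ge\varepsilon\quad\Longrightarrow\quad\langle g,g\rangle\ge\tfrac{\varepsilon^2}4\,\nu\big(B(x,\varepsilon/(2\Lambda))\big).\tag{5}$$

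A finite covering of $K$ completes the proof. □

The theorem of Roll et al. (2005) is contained in the case $p=2$, $\liminf\nu_N(B)/N>0$.

## 4 Convergence Rates

In this section the noise is conditionally sub-Gaussian:

$$\mathrm E[\exp(\lambda e(t))\mid\mathcal F_{t-1}]\le\exp(\lambda^2\sigma^2/2),\qquad\lambda\in\mathbb R.\tag{6}$$

Put $\ell=\log N$, $\beta=1/(n+2)$ and $\Psi(m)=\sqrt{m\ell}+m^{1-1/n}$. The definition of $h_N$ gives

$$\Psi(Nh^n)\le2Nh^{n+1}\qquad\text{for }h\ge h_N.\tag{7}$$

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $X_t$ be $\mathcal F_{t-1}$-measurable vectors, let $V_0$ be a fixed positive definite matrix, and put $S=\sum_{t\le N}e(t)X_t$ and $V=V_0+\sum_{t\le N}X_tX_t^T$. Under (6), with probability at least $1-\exp(-\ell')$,

$$S^TV^{-1}S\le\sigma^2\big(\log(\det V/\det V_0)+2\ell'\big).\tag{8}$$

**Lemma 4.1**
*Assume (6). There is a $C=C(n,\sigma)$ such that, for each $N\ge3$, the following holds with probability at least $1-N^{-2}$. Let $P\subset[-N,N]^n$ be any dyadic cube of side $d\in[N^{-2},1]$, and let $m=\nu(P)$. Let $v$ be $\Lambda$-Lipschitz on $P$, with $\int_P|\nabla v|^2\le\gamma\Lambda^2d^n$ for some $\gamma\in[1/N,1]$. Then*

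$$|\langle e,v1_P\rangle|\le C\Big(\sqrt{m\ell}\,\sup_P|v|+\Lambda d\,\gamma^\beta\Psi(m)\Big).$$

**Proof:** Fix $P$ and integers $1\le m,M\le N$. There are polynomially many such triples. It therefore suffices that each bound below fails on $\{\nu(P)=m\}$ with probability at most $\exp(-\ell')$, where $\ell'$ is a large multiple of $\ell$. Rescale $P$ to the unit cube. Then $v$ is $\Lambda d$-Lipschitz and $\int|\nabla v|^2\le\gamma(\Lambda d)^2$.

Let $\psi$ be a fixed vector function with $|\psi|^2\le G$. Apply (8) with $X_t=(\psi1_P)(\varphi(t))$ and $V_0=(mG/\ell')I$. On $\{\nu(P)=m\}$, the logarithm in (8) is at most $\operatorname{tr}(V_0^{-1}\sum X_tX_t^T)\le\ell'$. By the Cauchy–Schwarz inequality, for all $z$,

$$\langle e,z^T\psi\,1_P\rangle^2\le3\sigma^2\big(\ell'm\sup|z^T\psi|^2+mG|z|^2\big).\tag{9}$$

In particular, $|\langle e,1_P\rangle|\le C\sqrt{m\ell}$. Since $\mathrm E[\exp(\lambda|e(t)|)\mid\mathcal F_{t-1}]\le2\exp(\lambda^2\sigma^2/2)$, the exponential supermartingale bound also gives

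$$\sum_{t\le N:\ \varphi(t)\in P}|e(t)|\le C\big(m+\sqrt{m\ell}\big).\tag{10}$$

Expand $v=\sum_kv_k\chi_k$ in the orthonormal cosine basis of the cube, so that $\int|\nabla v|^2=\pi^2\sum|k|^2v_k^2$. Convolve the even periodic extension of $v$, in each variable, with a Jackson kernel of degree at most $M$. The result is $v^M=\sum_{|k|_\infty\le M}j_kv_k\chi_k$, where $j_0=1$, $|j_k|\le1$ and

$$\sup|v^M|\le\sup|v|,\qquad\sup|v-v^M|\le\min\{2\sup|v|,\ C\Lambda d/M\}.$$

Write $v^M-v_0=z^T\psi$ with $\psi=(\chi_k/|k|)_{0<|k|_\infty\le M}$. Then $|z|^2\le\gamma(\Lambda d)^2$. We can take $G=C$ for $n=1$, $G=C\log(2M)$ for $n=2$, and $G=CM^{n-2}$ for $n\ge3$.

Apply (9) to $v_0$ and to $v^M-v_0$, and apply (10) to $v-v^M$. This gives

$$|\langle e,v1_P\rangle|\le C\sqrt{m\ell}\,\sup|v|+C\Lambda d\big(\sqrt{mG\gamma}+m/M\big).$$

For $n\le2$, take $M=N$. The last bracket is then at most $C\sqrt{m\ell\gamma}$. For $n\ge3$, take $M=\lceil(m/\gamma)^{1/n}\rceil\le N$. The bracket is then at most $Cm^{1-1/n}\gamma^{1/n}$. Both bounds are at most $C\gamma^\beta\Psi(m)$. □

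By the Borel–Cantelli lemma, the conclusion holds w.p.1 for all large $N$.

We say that the regressors *fill* a compact set $\Phi$ if there is a $c\in(0,1]$ such that, w.p.1 for all large $N$,

$$\nu_N(B(x,h))\ge cNh^n\qquad\text{for all }x\in\Phi,\ h_N\le h\le1.\tag{11}$$

No upper bound on the counts is required. For example, (11) holds if, for some fixed $j$ and $c'>0$,

$$\mathrm P(\varphi(t+j)\in B(x,h)\mid\mathcal F_{t-1})\ge c'h^n\quad\text{for all }t,\ x\in\Phi,\ h\le1.$$

This follows from a Chernoff bound along every $(j+1)$th time and a union bound over a net, since $Nh_N^n\ge\sqrt N$.

**Theorem 4.1**
*Suppose that (6) and (U) hold, and that the regressors fill a compact convex set $\Phi$. Then, w.p.1:*

*(a) If all regressors lie in $\Phi$, then $\sup_\Phi|\hat f_N-f_0|=O(h_N)$, also when $\kappa=0$.*

*(b) If $\kappa>0$, then $\sup_K|\hat f_N-f_0|=O(h_N)$ for every compact $K$ in the interior of $\Phi$, without any assumption on the regressors outside $\Phi$.*

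**Proof:** Scale the output so that $L=1$. Let $N$ be large, let $h\in[h_N,2h_N)$ be a power of two, and put $m_0=cNh^n\ge1$. By (7),

$$\Psi(m_0)\le Chm_0,\qquad\sqrt{\ell/m_0}\le Ch.$$

Take $x_0\in\Phi$ in case (a) and $x_0\in K$ in case (b). By symmetry, it suffices to bound $g(x_0)$ from above. Define

$$w(x)=\hat r(x)-r_{\hat\theta}(x_0)-|x-x_0|.$$

This function is $2$-Lipschitz, $w(x_0)=g(x_0)$ and $w(x)\le g(x)-\kappa|x-x_0|$. Since $\hat r$ is $1$-Lipschitz,

$$w(z)\ge w(x)-\big(|z-x|+|z-x_0|-|x-x_0|\big).\tag{12}$$

In particular, $w$ is nonincreasing along rays from $x_0$.

Every regressor with $w>0$ lies in $\Phi$. This is trivial in case (a). In case (b), $\Phi\subset\Phi_\infty$, so Theorem 3.1 gives $\sup_\Phi|g|\to0$. For large $N$, independent of $x_0$, we then have $w<0$ on the sphere of radius $\operatorname{dist}(K,\partial\Phi)$ around $x_0$, and hence also outside it.

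Let $T$ be a large constant, and define

$$\eta_k=2\sqrt n\,2^{-k}h,\qquad\lambda_k=Th+4\eta_k,\qquad a_k=\nu(\{w>\lambda_k\})/m_0 .$$

Suppose that $g(x_0)>\lambda_0+2h$. Then $w>\lambda_0$ on $B(x_0,h)$, so all $a_k\ge1$.

Fix $k$ with $2^k\le N$, and let $v=\min\{(w-\lambda_k+\eta_k)_+,\eta_k\}$. Note that $\{v>0\}=\{w>\lambda_{k+1}+\eta_k\}$. Let $\Phi^+$ be the closed $2\sqrt n\,h$-neighborhood of $\Phi$, which is convex, and put $S=\Phi^+\cap\{v>0\}$. The constants below do not depend on $T$, $k$ or $x_0$.

*Step 1: covering $S$.* Call a point of $\Phi$ *good* if $w>\lambda_{k+1}$ on the ball of radius $h$ around it. The point $x_0$ is good. Put $H=(2\sqrt n+1)h$ and $R=H^2/\eta_k\le C2^kh$.

Let $x\in S$ with $|x-x_0|\ge2R$, and let $x'\in\Phi^+$ be the point on the segment $[x_0,x]$ at distance $R$ from $x$. Apply the inequality

$$|\zeta+\xi|\le|\zeta|+\zeta^T\xi/|\zeta|+|\xi|^2/(2|\zeta|)$$

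with $\xi=z-x'$ and with $\zeta=x'-x$ and $\zeta=x'-x_0$ in turn. The linear terms cancel. Hence the bracket in (12) is at most $H^2/R=\eta_k$ for $z\in B(x',H)$. Thus $w>\lambda_{k+1}$ on $B(x',H)$, and the point of $\Phi$ nearest to $x'$ is good.

Every point of $S$ is therefore within $C2^kh$ of a good point. By (11), a $3h$-separated set of good points has at most $a_{k+1}$ elements. Taking a maximal such set shows that

$$S\text{ is covered by at most }a_{k+1}\text{ balls of radius }C2^kh.\tag{13}$$

*Step 2: gradient energy.* Let $\omega=(x-x_0)/|x-x_0|$. Almost everywhere, $|\nabla w+\omega|=|\nabla\hat r|\le1$, so $|\nabla w|^2\le-2\omega^T\nabla w$. The same inequality holds for $v$.

The ray in direction $\omega$ meets $S$ in a segment that starts at $x_0$, of length $r(\omega)$ say. Along it, $v$ decreases by at most $\eta_k$. Polar coordinates, Hölder's inequality and (13) give

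$$\int_{\Phi^+}|\nabla v|^2\le2\eta_k\int r(\omega)^{n-1}d\omega\le C\eta_k\operatorname{vol}(S)^{1-1/n}\le C^{k+1}h^na_{k+1}^{1-1/n}.\tag{14}$$

*Step 3: the noise term.* Let $\mathcal Q$ be the family of dyadic cubes of side $h$ that meet both $\Phi$ and $S$. These cubes contain all regressors with $v>0$. Their number is at most $C^{k+1}a_{k+1}$ by (13), and also at most $Ch^{-n}\le N$.

For $Q\in\mathcal Q$, let $Q^*$ be the closed concentric cube of side $3h$. Then $Q^*\subset\Phi^+$ and $\nu(Q^*)\ge m_0$, and the cubes $Q^*$ have bounded overlap. Define

$$c_Q=\min_{Q^*}v,\qquad\gamma_Q=\max\Big\{\frac1N,\ \frac1{4(3h)^n}\int_{Q^*}|\nabla v|^2\Big\}\le1 .$$

By (14), $\sum_Q\gamma_Q\le C^{k+1}a_{k+1}^{1-1/n}$.

If $v$ has oscillation $\delta$ on $Q^*$, then it differs from its mean by at least $\delta/4$ on a subset of volume at least $\delta^n/C$. Poincaré's inequality gives $\delta^{n+2}\le Ch^{n+2}\gamma_Q$. Hence

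$$0\le v-c_Q\le Ch\gamma_Q^\beta\quad\text{on }Q^*.\tag{15}$$

On each $Q$, split $v$ into $c_Q$ and $v-c_Q$. For the constant parts, Lemma 4.1 gives

$$\sum_Qc_Q|\langle e,1_Q\rangle|\le C\sqrt{\ell/m_0}\sum_Qc_Q\,\nu(Q^*)\le C_1h\langle v,1\rangle.\tag{16}$$

For the remaining parts, divide each $Q$ into dyadic cubes $P$ of side $2^{-k}h\ge N^{-2}$. If $v$ vanishes on $P$, then $c_Q=0$ and $P$ contributes nothing. Otherwise $P\subset\{w>\lambda_{k+1}\}$, since $w$ varies by at most $\eta_k$ on $P$. Summing over the contributing cubes, we therefore have

$$\sum_P\big(1+\nu(P)/m_0\big)\le C^{k+1}a_{k+1}.$$

Apply Lemma 4.1 to $v-c_Q$ on $P$, with $\Lambda=2$ and $\gamma=\min\{1,3^n2^{kn}\gamma_Q\}$. By (15) and the inequality $\Psi(m)\le\Psi(m_0)(1+m/m_0)^{1-\beta}$, the contribution of $P$ is at most

$$C^{k+1}h^2m_0\,\gamma_Q^\beta\big(1+\nu(P)/m_0\big)^{1-\beta}.$$

Each $Q$ contains $2^{kn}$ cubes $P$. Summing with Hölder's inequality and adding (16) gives

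$$\langle e,v\rangle\le C_1h\langle v,1\rangle+C^{k+1}h^2m_0\,a_{k+1}^{1-\beta/n}.\tag{17}$$

*Step 4: iteration.* Since $g\ge w>Th$ on $\{v>0\}$, we have $\langle g,v\rangle\ge Th\langle v,1\rangle$. Also, $\langle v,1\rangle\ge\eta_km_0a_k$. For $T\ge2C_1$, (3) and (17) thus yield

$$Ta_k\le C_2^{k+1}a_{k+1}^{1-\beta/n}$$

for some $C_2\ge2$. Let $\Gamma=C_2^{n/\beta}$ and fix $T\ge\max\{2C_1,C_2\Gamma\}$. If $a_k\ge\Gamma^k$, then

$$a_{k+1}^{1-\beta/n}\ge\Gamma^{k+1-k\beta/n}\ge\Gamma^{(k+1)(1-\beta/n)} .$$

By induction, $a_{k+1}\ge2^{k+1}>N$ for $k=\lfloor\log_2N\rfloor$. This contradicts $a_{k+1}\le N/m_0$. Hence $g(x_0)\le(T+8\sqrt n+2)h$. □

For $m_\theta=0$, the rate $h_N$ cannot be improved, even for independent data. It is the minimax rate for $n\le2$ (Stone, 1982), and it is the worst-case rate of this estimator for $n\ge3$ (Peng, 2026, Theorem 3).

Under (F) alone, a standard mean-square argument gives the following bounds. Section 5 shows that they are sharp for $n\ge3$.

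**Theorem 4.2**
*Suppose that (6) and (F) hold and that the regressors are bounded w.p.1. Then, w.p.1, $\langle g,g\rangle=O(Nh_N^2)$, and:*

*(a) $\hat f_N\to f_0$ uniformly on every compact $K$ such that $\nu_N(B)/(Nh_N^2)\to\infty$ for all balls $B$ centered in $K$.*

*(b) If the regressors fill $\Phi$, then $\sup_\Phi|\hat f_N-f_0|=O(h_N^{2/(n+2)})$.*

**Proof:** Take $h$ as in the previous proof. Cover the regressors by $J$ dyadic cubes $Q$ of side $h$, with $h^{-n}\le J\le Ch^{-n}$. Let $c_Q$ be a value of least modulus of $g$ on the closure of $Q$. Apply Lemma 4.1 to $c_Q$ and to $g-c_Q$, with $\gamma=1$. By the Cauchy–Schwarz inequality, the concavity of $\Psi$ and (7),

$$\langle g,g\rangle\le\langle e,g\rangle\le C\sqrt{\ell J\langle g,g\rangle}+ChJ\,\Psi(N/J)\le C\sqrt{Nh^2\langle g,g\rangle}+CNh^2 .$$

Thus $\langle g,g\rangle=O(Nh_N^2)$, and (a) follows from (5).

For (b), let $x\in\Phi$ and $\varepsilon=|g(x)|$. Either $\varepsilon\le Ch_N$, or (5) and (11) give $\varepsilon^2\min\{\varepsilon,1\}^n\le Ch_N^2$. □

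## 5 Examples

The following examples show that the linear term can be drawn away from the values that make $f_0$ feasible, because another value fits the noise better.

Let $n\ge2$, $L=1$, $m_{\theta,1}\ge1$ and $\varphi(t)=(u(t-1),\dots,u(t-n))^T$. The inputs take values in $[0,1)$ and are independent of the noise, which is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$.

Let $\varepsilon=\varepsilon_0$ for $n\ge3$ and $\varepsilon=\varepsilon_0\ell^{-2}$ for $n=2$, where $\varepsilon_0\le1/4$. Put $z=(1,\frac12,\dots,\frac12)^T$. For $0<a\le\varepsilon$, consider

$$f_0(x)=(1-\varepsilon)\min\{x_1,\ 1-2a+|x-z|\}.\tag{18}$$

This function is $(1-\varepsilon)$-Lipschitz, so (F) holds with $\theta=0$. On the unit cube, it is linear outside $U=\{x:|x-z|<2a\}$.

**Lemma 5.1**
*Let $c_0=1/(8n)$. There are $\varepsilon_0,c_1>0$, depending only on $n$, $\sigma$ and $m_\theta$, with the following property. Suppose that, with probability tending to one,*

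1. *at least $c_0N$ of the regressors are pairwise at least $s=c_0N^{-1/n}$ apart,*
2. *$a^2\nu_N(U)\le c_1N^{1-1/n}$.*

*Then $\sup_{[0,1]^n}|\hat f_N-f_0|\ge\varepsilon a$ with probability tending to one.*

**Proof:** Put $f_*(x)=(1-\varepsilon)x_1$, $\Delta=f_0-f_*$ and $v=\hat f_N-f_*$. On the cube, $|\Delta|\le2a\,1_U$, so $\langle\Delta,\Delta\rangle\le4c_1N^{1-1/n}$.

Select separated regressors as in the first assumption, using only the inputs. Define

$$v_*(x)=\sum_{t\text{ selected}}\operatorname{sign}(e(t))\,\big(s/2-|x-\varphi(t)|\big)_+ .$$

This function is $1$-Lipschitz, so $f_*+v_*$ is feasible.

The selected times contribute at least $\sigma c_0^2N^{1-1/n}/4$ to $\langle e,v_*\rangle$, with probability tending to one. Given the inputs and the selected noise terms, the other times contribute a sum with mean zero and variance at most $\sigma^2Ns^2$. Also, $\langle v_*,v_*\rangle\le Ns^2=o(N^{1-1/n})$. Take $c_1=\sigma c_0^2/64$. Comparing the costs of $\hat f_N$ and $f_*+v_*$ in (2) gives

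$$\langle e,v\rangle\ge\langle e,v_*\rangle-\langle v_*,v_*\rangle-\langle\Delta,\Delta\rangle\ge\tfrac18\sigma c_0^2N^{1-1/n}\tag{19}$$

with probability tending to one.

Now suppose that $|g|<\varepsilon a$ on the cube. Then $|v|\le3\varepsilon$ there. Let $\iota=(1,0,\dots,0)^T$. We have

$$f_0(z)-f_0(z-a\iota)=-(1-\varepsilon)a,\qquad\hat f_N(z)-\hat f_N(z-a\iota)\ge(\hat\theta_1-1)a,$$

so $\hat\theta_1\le3\varepsilon$. The vector $\zeta=(1-\varepsilon)\iota-\hat\theta$ therefore satisfies $1-4\varepsilon\le|\zeta|\le1+|m_\theta|$. Since $|\nabla v+\zeta|=|\nabla\hat r|\le1$, integration over the cube gives

$$\int|\nabla v|^2\le1-|\zeta|^2-2\zeta^T\!\int\nabla v\le C\varepsilon .$$

Lemma 4.1 with $P=[0,1)^n$ now yields, for large $N$,

$$\langle e,v\rangle\le C\varepsilon^\beta\Psi(N)\le C\varepsilon_0^\beta N^{1-1/n}.$$

Here $C$ does not depend on $\varepsilon_0$, so this contradicts (19) when $\varepsilon_0$ is small. □

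In both examples below, the inputs are independent with densities bounded by $2$. The regressors $\varphi(in+1)$, $i\ge1$, are then independent. Given the earlier ones, each lies within $s$ of one of them with probability at most $N(4s)^n\le1/2$. The first assumption of Lemma 5.1 thus follows from Azuma's inequality.

**Example 5.1**

Let the inputs be uniformly distributed on $[0,1)$, so that the regressors fill the unit cube. Take $a=c_2N^{-1/(n(n+2))}$. The mean of $\nu_N(U)$ is at most $N(4a)^n$, and its variance is at most $2n$ times its mean. The second assumption of Lemma 5.1 therefore holds for small $c_2$. With probability tending to one,

$$\sup_{[0,1]^n}|\hat f_N-f_0|\ge\varepsilon_0c_2\begin{cases}N^{-1/(n(n+2))},&n\ge3,\\ N^{-1/8}(\log N)^{-2},&n=2.\end{cases}$$

The function $f_0$ depends on $N$, so this is a worst-case statement. Since the regressors do not depend on $f_0$, neither do the events and constants in the proof of Theorem 4.2. The rate in Theorem 4.2(b) is thus the exact worst-case order for $n\ge3$, and it is exact up to a power of $\log N$ for $n=2$.

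For $n=3$, the worst-case uniform error is of order $N^{-1/15}$. With $m_\theta=0$, the same data give $O(N^{-1/6})$.

**Example 5.2**

Let $n\ge3$ and $a=\varepsilon_0$, so that $f_0$ is fixed. Group the inputs into blocks $u((i-1)n+1),\dots,u(in)$. For a small $c_3\in(0,1)$, mark blocks so that exactly $\lfloor c_3i^{1-1/n}\rfloor$ of the first $i$ are marked. Let the inputs be uniform on $[0,1)$ in marked blocks and uniform on $[0,\frac12)$ otherwise.

Each marked block produces a regressor that is uniform on the cube. By the law of large numbers, w.p.1,

$$\liminf_{N\to\infty}\nu_N(B)/N^{1-1/n}>0$$

for every ball $B$ centered in the cube.

A regressor in $U$ has first component above $1/2$, so $\nu_N(U)\le nc_3N^{1-1/n}$. For small $c_3$, Lemma 5.1 shows that the uniform error is at least $\varepsilon_0^2$ with probability tending to one.

Since $Nh_N^2=N^{1-1/n}$ for large $N$, the condition in Theorem 4.2(a) cannot be weakened to a positive lower limit. With $m_\theta=0$, the same data give uniform consistency by Theorem 3.1.

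## 6 Discussion

The difference between (U) and (F) comes from the way errors spread. For a fixed $\theta$, the feasible set is closed under maxima and minima. An error at one point can then persist only if the amount of data in successive level sets grows without bound, which is impossible in a finite sample. The parameter $\theta$, on the other hand, is shared by all regions, and the noise in a densely sampled region can move it. Choosing $L$ large enough for (U) removes this effect.

Some cases remain open. We have not proved a matching lower bound for Theorem 4.2(b) when $n=1$, and a logarithmic gap remains when $n=2$. The excitation threshold is shown to be sharp only for $n\ge3$. The proof of Theorem 4.1(a) uses the convexity of $\Phi$, and the results for unbounded regressors use a positive margin.

## 7 Conclusions

The QP estimator of Roll et al. (2005) has been analyzed under arbitrary feedback. Under (U), with bounded regressors and noise having more than one conditional moment, it converges uniformly on all accumulation points of the regressors. If the noise is sub-Gaussian and the regressors stay in and fill a compact convex set, the rate is $h_N$, also without a Lipschitz margin.

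Under (F) alone, with sub-Gaussian noise, bounded regressors and $n\ge3$, the excitation threshold is $N^{1-1/n}$ visits per ball. For regressors that fill the domain, the worst-case uniform rate is then $N^{-1/(n(n+2))}$.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems 24*, 2011.

D. Bertsimas, D. Gamarnik, and J. N. Tsitsiklis. Estimation of time-varying parameters in statistical models: An optimization approach. *Machine Learning*, 35(3):225–245, 1999.

S. G. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31(6), 2021.

E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Memorie della Accademia delle Scienze di Torino*, 3:25–43, 1957.

S. R. Kulkarni, S. E. Posner, and S. Sandilya. Data-dependent $k_n$-NN and kernel estimators consistent for arbitrary processes. *IEEE Transactions on Information Theory*, 48(10), 2002.

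T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1):154–166, 1982.

J. Peng. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358, 2026.

J. Roll, M. Enqvist, and L. Ljung. Consistent nonparametric estimation of NARX systems using convex optimization. Technical Report LiTH-ISY-R-2721, Linköpings universitet, 2005.

J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 30:1845–1877, 2024.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10(4):1040–1053, 1982.

X. Wang. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.

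W.-X. Zhao, H.-F. Chen, and W. X. Zheng. Recursive identification for nonlinear ARX systems based on stochastic approximation algorithm. *IEEE Transactions on Automatic Control*, 55(6), 2010.

I. Ziemann, H. Sandberg, and N. Matni. Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311, 2022.

I. Ziemann and S. Tu. Learning with little mixing. arXiv:2206.08269, 2022.
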